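# ON THE COMPLEXITY OF CHOOSING THE MINIMUM OF A LINEAR PROGRAM CONTINUOUSLY

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper takes up the question of Dantzig, Folkman and Shapiro [1] on how the solutions of a linearly constrained problem depend on its coefficients. Their rank condition settles the continuity of the constraint set when the constant terms may be perturbed freely. Robinson [2] settled the stability of a linear program when every coefficient may be perturbed. For prescribed variations of the data there are sufficient conditions (see Wets [3]). Boveroux, Carvalho, Lodi and Louveaux [4] study the complexity of feasibility and optimization under such variations.

Choosing one solution continuously has its own literature. Michael [5] gave the basic sufficient condition. Brown [6] obtained a criterion by iterating inner limits, a device that for linear spaces goes back to Glaeser [7]. For linear equations with polynomial coefficients, the problem was studied by Brenner [8] and solved by Fefferman and Kollár [9]; Fefferman and Luli [10] treat differentiable solutions.

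We know of no earlier lower bound on the cost of deciding whether a continuous choice exists. The nearest results known to us are those of Bürgisser and Cucker [11], who treat, among other problems, the continuity of a function computed by an algebraic circuit.

## ABSTRACT

We consider linear programs whose data are rational affine functions of parameters. When the numbers of parameters and unknowns are unrestricted, deciding whether a minimizing point can be chosen continuously is polynomial-time equivalent to deciding falsity in an explicit fragment of the theory of the reals. The problem is coNEXP-hard, even for bounded, strictly feasible programs, and so lies unconditionally outside both NP and coNP. By comparison, deciding continuity of the whole minimum set at a point is ∀ℝ-complete, and is coNP-complete for each fixed positive number of parameters.

## CONTENTS

I. The General Problem (Sections I.1–I.3)

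II. Linear Constraints (Sections II.1–II.3)

References

---

Suppose that we are told exactly how the data of a linear program vary. Can we tell whether its solution varies continuously? Let $M(t)$ be the set of solutions of

$$\text{minimize } c(t)\cdot x \quad\text{subject to}\quad A(t)x\le b(t),$$

where $x$ lies in Euclidean space $E^n$, and the entries of $A$, $b$ and $c$ are affine functions of $t\in E^k$ with rational coefficients. Since $M(t)$ may contain many points, the question has two forms.

**(A)** Is the set $M(t)$ continuous at $t=0$?

**(B)** Is there a continuous function $x(t)\in M(t)$ on the cube $[-1,1]^k$?

Question (A) is of the kind treated in [1]. We show that it is ∀ℝ-complete, and coNP-complete for each fixed $k\ge1$ (Theorem II.1.3). In particular, it can be answered in polynomial space.

Our main result concerns (B), with $n$ and $k$ part of the input. Call a sentence about polynomial equations and inequalities *mixed* if its existential quantifiers range over the reals and its universal quantifiers range over $\{0,1\}$. We prove that (B) is polynomial-time equivalent to deciding that a mixed sentence is false (Corollary II.3.1). It follows that (B) is coNEXP-hard and lies in EXPSPACE.

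Consequently, no necessary and sufficient condition for (B) can be verified, or refuted, by certificates of polynomial size checked in polynomial time. This conclusion uses no unproved hypothesis. It persists for bounded programs which are nondegenerate, in the sense of [1], at every parameter value. It also holds for a single linear equation with quadratic coefficients.

Part I gives a criterion for continuous choice from arbitrary closed convex sets in $E^n$, and develops the properties of mixed sentences. Part II treats linear programs. All reductions are polynomial-time many-one reductions in the ordinary bit model.

# I

# THE GENERAL PROBLEM

## Section I.1

Let $T$ be a metric space, and let $F$ assign to each $t\in T$ a closed convex set $F(t)\subset E^n$, possibly empty. A *selection* of $F$ is a function with $x(t)\in F(t)$ for all $t$. Define

$$F'(t)=\{x \mid \operatorname{dist}(x,F(t^r))\to0 \text{ for every sequence } t^r\to t\}.$$

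Thus $F'(t)$ is the intersection of the inner limits of $F$ along all sequences tending to $t$, including the constant sequence. Put $F^{(0)}=F$ and $F^{(j+1)}=(F^{(j)})'$.

The set $F'(t)$ is a closed convex subset of $F(t)$. A continuous selection of $F$ on an open set is also a selection of every $F^{(j)}$ there. Michael's theorem [5] says that if $F'=F$ and all values are nonempty, then a continuous selection passes through each point of the graph of $F$.

The first theorem is a form of Brown's result [6]. We include a proof, without seeking the least number of iterations.

**Theorem I.1.1.** If $F^{(2n)}(t)$ is nonempty for every $t$, then a continuous selection of $F$ passes through each point of the graph of $F^{(2n)}$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. By Michael's theorem it is enough to show that $F^{(2n-1)}(t)\subset F^{(2n)}(t)$ for every $t$. This is clear if the first set is a single point. Otherwise the midpoints of pairs of distinct points are dense in it. So it suffices to treat $x=(p+q)/2$, where $p\ne q$ belong to $F^{(2n-1)}(t)$.

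Let $Y$ be the hyperplane through $x$ perpendicular to $p-q$. For all $s$ in an open neighborhood $V$ of $t$, the set $F^{(2n-2)}(s)$ contains points $p(s)$ and $q(s)$ within $\|p-q\|/4$ of $p$ and $q$. These points lie on opposite sides of $Y$, are bounded, and stay away from $Y$.

Put $G(s)=F(s)\cap Y$ for $s\in V$. We claim that

$$G^{(j)}(s)=F^{(j)}(s)\cap Y\qquad(s\in V,\ 0\le j\le 2n-2).$$

The left side is contained in the right. Suppose that equality holds for some $j<2n-2$. Let $y\in F^{(j+1)}(s)\cap Y$ and $s^r\to s$, and choose $y^r\in F^{(j)}(s^r)$ tending to $y$. One of the segments from $y^r$ to $p(s^r)$ or $q(s^r)$ meets $Y$. The meeting point belongs to $G^{(j)}(s^r)$, and it tends to $y$ because $\operatorname{dist}(y^r,Y)\to0$. This proves the claim.

Hence $G^{(2n-2)}$ is nonempty throughout $V$ and contains $x$ at $t$. Since $Y$ has dimension $n-1$, there is a continuous selection of $G$ on $V$ with value $x$ at $t$. Therefore $x\in F^{(2n)}(t)$. Q.E.D.

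The next lemma describes one iteration in terms of inequalities. Every function is regarded as negative on the empty set.

**Lemma I.1.2.** Suppose that $n\ge1$ and that all values of $F$ lie in a compact cube $B$. Let $g$ be an affine function which is negative on $F'(t)$. Then $g=g_0+\dots+g_n$, where each $g_i$ is affine and has the following property:

(∗) Every neighborhood of $t$ contains a point $s$ such that the function is negative on $F(s)$.

*Proof.* Let $\mathcal G$ be the set of affine functions with property (∗). It contains the constant $-1$.

Let $x\in B\setminus F'(t)$. There are $\eta>0$, a sequence $t^r\to t$, and unit vectors $a^r$ such that $a^r\cdot(y-x)\le-\eta$ for all $y\in F(t^r)$. We may suppose that $a^r\to a$. Since $B$ is bounded, the function $h(y)=a\cdot(y-x)+\eta/2$ belongs to $\mathcal G$. Also $h(x)>0$.

It follows that the compact convex sets $B\cap\{g\ge0\}\cap\{h\le0\}$, for $h\in\mathcal G$, have no common point. By Helly's theorem there are $h_0,\dots,h_n\in\mathcal G$ with

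$$\max(-g,h_0,\dots,h_n)>0\quad\text{on }B.$$

By the minimax theorem, some convex combination of these functions is positive on $B$. A small change makes all its weights positive. Hence $g<\sum\lambda_ih_i$ on $B$ for some $\lambda_i>0$.

Put $g_i=\lambda_ih_i$ for $i\ge1$, and $g_0=g-g_1-\dots-g_n$. Since $g_0<\lambda_0h_0$ on $B$, every $g_i$ belongs to $\mathcal G$. Q.E.D.

## Section I.2

We now move all the limiting operations to the front of the criterion. What remains is a statement about a finite tree of points and affine functions.

A statement about positive numbers $\gamma_1,\dots,\gamma_m$ holds *eventually* if it holds for all sufficiently small $\gamma_1$, then all sufficiently small $\gamma_2$, and so on. Each threshold may depend on the preceding numbers. If finitely many statements hold eventually, so does their conjunction. In particular, a statement and its negation cannot both hold eventually.

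Let $n\ge1$. Take positive numbers in the order

$$\epsilon_0,\ \epsilon_1,\ \delta_1,\ \dots,\ \epsilon_{2n},\ \delta_{2n},$$

and put $B=[-1/\epsilon_0,1/\epsilon_0]^n$. For $t\in T$ and affine $g$, define the following statements, working downward from $j=2n$.

- $\Psi_{2n}(t,g)$ says that $g\le0$ on $F(t)\cap B$.
- $\Psi_{j-1}(t,g)$ says that there are affine functions $g_0,\dots,g_n$, with sum $g$ and coefficients at most $1/\epsilon_j$ in absolute value, such that for every $i$ some $s\in T$ satisfies $\operatorname{dist}(s,t)\le\delta_j$ and $\Psi_j(s,g_i)$.
- $\Psi$ says that $\Psi_0(t,1)$ holds for some $t\in T$.

**Theorem I.2.1.** Let $T$ be compact. If $F$ has a continuous selection, then $\Psi$ is eventually false. If $F$ has none, then $\Psi$ is eventually true.

*Proof.* Let $x(t)$ be a continuous selection. Take $\epsilon_0$ so small that its values lie in $B$. Given $\epsilon_j$, uniform continuity shows that for all sufficiently small $\delta_j$,

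$$|g(x(s))-g(x(t))|\le(2n+2)^{-j}$$

whenever $\operatorname{dist}(s,t)\le\delta_j$ and the coefficients of $g$ are bounded by $1/\epsilon_j$.

Suppose that $\Psi_{j-1}(t,g)$ holds and that $g(x(t))\ge(2n+2)^{-(j-1)}$. One of the summands satisfies $g_i(x(t))\ge2(2n+2)^{-j}$. At its point $s$ we have both $\Psi_j(s,g_i)$ and $g_i(x(s))\ge(2n+2)^{-j}$. If $\Psi$ held, we could start with $g=1$ and continue to level $2n$. We would reach a function which is positive at $x(s)$ but nonpositive on $F(s)\cap B$. This is impossible.

Now suppose that there is no continuous selection. Fix any $\epsilon_0$ and put $G(t)=F(t)\cap B$. By Theorem I.1.1, some $G^{(2n)}(t)$ is empty. Starting from this pair $(t,1)$, we construct a tree in which each pair $(s,g)$ at level $j$ has $g<0$ on $G^{(2n-j)}(s)$.

Once level $j-1$ has been chosen, apply Lemma I.1.2, with $G^{(2n-j)}$ in place of $F$, to each of its finitely many pairs. The resulting summands satisfy the coefficient bound for all sufficiently small $\epsilon_j$. For any $\delta_j$, property (∗) then supplies the points of level $j$. The completed tree verifies $\Psi$. Q.E.D.

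## Section I.3

This section contains the facts from logic needed in Part II.

A *mixed formula* is built from conditions $p=0$, $p\ne0$, $p\ge0$ and $p>0$ by means of "and", "or", $\exists x\in\mathbb R$ and $\forall b\in\{0,1\}$. The polynomials are written with integers, additions and multiplications. A *sentence* has no free variables. A formula without universal quantifiers is *existential*. Alternation of real and Boolean quantifiers was studied by Cucker and Briquel [12].

We use the abbreviation device of Stockmeyer and Meyer [13]. Given a mixed formula $R_0(u,v)$ relating two vectors, let $R_{j+1}(u,v)$ be

$$\exists z\ \forall b\ \exists u',v'\ \big[\,u'=(1-b)u+bz,\ \ v'=(1-b)z+bv,\ \ R_j(u',v')\,\big].\tag{I.3.1}$$

Then $R_q(u,v)$ says that $2^q$ steps of $R_0$ lead from $u$ to $v$. Its length is polynomial in $q$ and the length of $R_0$.

The next proof stores an exponentially long string in one real number, as Fischer and Rabin [14] did.

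**Lemma I.3.2.** Deciding the truth of a mixed sentence is NEXP-hard.

*Proof.* The following problem, called oracle-3-satisfiability, is NEXP-complete [15]. We are given a Boolean formula $C(z,i_1,i_2,i_3,a_1,a_2,a_3)$, where $z$ is a string of bits, each $i_\nu$ is a string of $q$ bits, and each $a_\nu$ is one bit. We ask whether some function $\alpha:\{0,1\}^q\to\{0,1\}$ makes $C$ true for all $z,i_1,i_2,i_3$ when $a_\nu=\alpha(i_\nu)$.

Identify strings with integers. With $i$ and $a$ as further free variables, let $R_0((x,j),(x',j'))$ say that

$$j'=j+1,\qquad x-2x'\in\{0,1\},\qquad (j\ne i\ \text{ or }\ x-2x'=a).$$

Write $S(\xi,i,a)$ for $R_q((\xi,0),(0,2^q))$. For $0\le i<2^q$, this formula holds exactly when $\xi$ is an integer in $[0,2^{2^q})$ whose $i$-th binary digit is $a$. The required sentence is

$$\exists\xi\ \forall z,i_1,i_2,i_3\ \exists a_1,a_2,a_3\ \big[\,C\text{ and }S(\xi,i_\nu,a_\nu)\text{ for }\nu=1,2,3\,\big].$$

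Q.E.D.

We quote the following bound for quantifier elimination ([16]; [17], Chapter 14). A first-order formula over the reals of length $L$ is equivalent to a quantifier-free formula in integer polynomials, each having degree at most $\Delta$ and sum of absolute coefficients at most $2^\Delta$. Here $\Delta=2^{2^{L^a}}$ for an absolute constant $a$. For existential formulas one may take $\Delta=2^{L^a}$.

The next lemma adapts the removal of infinitesimal quantifiers in [11].

**Lemma I.3.3.** Let $\Theta(\gamma_1,\dots,\gamma_m)$ be a mixed formula, and let $D>\Delta$ be an integer. Then $\Theta$ holds eventually if and only if it holds at $\gamma_j=2^{-D^j}$. Moreover, a mixed sentence equivalent to "$\Theta$ holds eventually" can be constructed in polynomial time. It can be taken existential if $\Theta$ is existential.

*Proof.* Consider a nonzero polynomial in the quantifier-free equivalent of $\Theta$. Order its monomials by increasing exponent of $\gamma_m$, then of $\gamma_{m-1}$, and so on. The polynomial eventually has the sign of its first coefficient.

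At the stated point, a monomial with exponents $a_j$ has value $2^{-\sum a_jD^j}$. Since every $a_j<D$, the first monomial is at least $2^D$ times each of the others. As $2^D>2^\Delta$, it determines the sign here too. This proves the first assertion.

Take $D=2^{2^q}$, with $q$ polynomial in $L$. Each of the numbers $1/2,\gamma_1,\dots,\gamma_m$ after the first results from its predecessor by $2^q$ squarings. Thus (I.3.1) defines them by a formula of polynomial length. In the existential case take $D=2^q$, and write out the $q$ squarings. Q.E.D.

**Lemma I.3.4.** A mixed sentence can be transformed in polynomial time into an equivalent sentence

$$\mathsf Q_1w_1\cdots\mathsf Q_dw_d\ [\,p(w_1,\dots,w_d)=0\,],$$

in which each quantifier is $\exists w_j\in[0,1]$ or $\forall w_j\in\{0,1\}$, and $p$ has degree at most $8$. We may also require that $p=0$ imply $w_j\in\{0,1\}$ for every universal index $j$.

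*Proof.* Move all quantifiers to the front. Using new innermost existential variables, replace $g\ge0$, $g>0$ and $g\ne0$ by $g=z^2$, $gz^2=1$ and $gz=1$. Express "or" by products and "and" by sums of squares, naming each intermediate result by another variable. The quantifier-free part becomes a system of equations of degree at most $2$.

Replace each real variable by $(2w-1)/\gamma$, with $w\in[0,1]$, and multiply the equations by $\gamma^2$. Their degrees are now at most $4$. Call the resulting formula $\Theta(\gamma)$.

A true mixed sentence needs only finitely many real witnesses. Hence the original sentence is true exactly when $\Theta$ holds eventually. By Lemma I.3.3, this means that $\Theta(2^{-D})$ holds, where $D=2^{2^q}$ and $q$ is polynomially bounded.

Define $\gamma=2^{-D}$ by repeated squaring, using (I.3.1). This definition uses only quadratic equations, and all its real variables may be confined to $[0,1]$. Conjoin it with $\Theta(\gamma)$, quantify $\gamma$, and move the quantifiers to the front. Add the equation $w_j(1-w_j)=0$ for each universal variable. Finally, let $p$ be the sum of the squares of all the equations. Q.E.D.

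# II

# LINEAR CONSTRAINTS

## Section II.1

By a *family* we mean data $A(t)$, $b(t)$, $c(t)$ as in the opening paragraphs. Equations are admitted as pairs of inequalities. We begin with two observations.

**(II.1.1)** Polynomial coefficients in the constraints, written as arithmetic expressions, can be reduced to affine coefficients in polynomial time. To form $(gh)x$, introduce $x'=hx$ and then form $gx'$. To form $(g+h)x$, form the two terms and add them. A constant term is treated as the coefficient of an unknown fixed at $1$. Each new unknown is forced to equal a polynomial in $t$ times an old unknown, or times $1$. Therefore none of our continuity questions is affected.

**(II.1.2)** By duality, $x\in M(t)$ if and only if there is a vector $\theta$ with

$$A(t)x\le b(t),\qquad\theta\ge0,\qquad\theta A(t)=-c(t),\qquad c(t)\cdot x+\theta\cdot b(t)\le0.$$

This system is linear in $(x,\theta)$. By Farkas' lemma, the statements "$M(t)$ misses the box $B$" and "the affine function $g$ is nonpositive on $M(t)\cap B$" can be expressed by the existence of multipliers. They are therefore existential formulas of polynomial length in $t$, the coefficients of $g$, and the bounds of $B$.

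Following the convention of [1] for empty values, we call $M$ *continuous at* $0$ if its inner and outer limits both equal $M(0)$ along every sequence $t^r\to0$ with all $M(t^r)$ nonempty.

The class ∃ℝ consists of the problems reducible to the truth of existential sentences, and ∀ℝ consists of their complements. Both lie in PSPACE [18].

**Theorem II.1.3.** Deciding whether $M$ is continuous at $0$ is ∀ℝ-complete. Hardness holds for families having a unique minimum for every $t$. For each fixed $k\ge1$, the problem for general families with $k$ parameters is coNP-complete.

*Proof.* Let $\Theta(\epsilon,t)$ say that $M(t)$ is nonempty, and that some $x\in[-1/\epsilon,1/\epsilon]^n$ belongs to one of $M(0)$ and $M(t)$ while the other misses $x+[-\epsilon,\epsilon]^n$.

Discontinuity is equivalent to the existence of an $\epsilon>0$ such that $\Theta(\epsilon,t)$ holds for $t$ arbitrarily near $0$. Indeed, a failure of either limit supplies such points $x$. Conversely, a convergent subsequence of such points exhibits a failure of one of the limits.

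Decreasing $\epsilon$ preserves $\Theta$. Thus discontinuity means that

$$\exists t\ \big[\,\|t\|_\infty\le\delta\text{ and }\Theta(\epsilon,t)\,\big]$$

holds eventually in $(\epsilon,\delta)$. Membership in ∀ℝ follows from (II.1.2) and Lemma I.3.3.

For hardness, recall that deciding whether a quartic form $p$ with integer coefficients has a nontrivial real zero is ∃ℝ-complete [19]. Using (II.1.1) and the Euclidean norm, consider

$$\text{minimize }-x\quad\text{subject to}\quad0\le x\le1,\qquad\|t\|^{10}x\le p(t)^2.$$

The minimum is always unique, and is attained at $x=1$ when $t=0$. If $p$ has no nontrivial zero, then $p(t)^2\ge\eta\|t\|^8$ for some $\eta>0$, so $x=1$ for all small $t$. Otherwise $x=0$ along a punctured line through the origin.

Now fix $k$. Distance to a convex set is a convex function. Hence the point $x$ in $\Theta$ may be taken to be a vertex of $M(t')\cap[-1/\epsilon,1/\epsilon]^n$, where $t'$ is $0$ or $t$. Since $M(t')$ is a face of the constraint set, this vertex is determined by $n$ independent constraints of the program and the box.

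Once $x$ is given, the remaining assertions in $\Theta$ say that certain linear systems are solvable. A solvable linear system has a solution obtained by choosing a nonsingular square subsystem, making it tight, and setting the other unknowns to zero.

Guess $t'$ and all these subsystems. Cramer's rule turns the validity of the guess into a quantifier-free condition $\Gamma(\epsilon,t)$. Its polynomials have polynomially bounded degree and $k+1$ variables, so they can be computed in polynomial time. There are finitely many guesses. Therefore $M$ is discontinuous exactly when some guess satisfies

$$\exists\epsilon>0\ \ \forall\delta>0\ \ \exists t\ \big[\,\|t\|_\infty\le\delta\text{ and }\Gamma(\epsilon,t)\,\big].$$

First-order sentences over the reals with a fixed number of variables are decidable in polynomial time [16]. This proves membership in coNP.

Finally, take a graph and an integer $K\ge0$. With one parameter and zero objective, impose

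$$0\le z_i\le1,\qquad\pm t^2(z_i-z_j)\le y_{ij}\ \text{ for each edge }ij,\qquad\sum y_{ij}\le Kt^2.$$

At $t=0$, the solutions are the points $(z,0)$ with $z$ in the unit cube. Their limit as $t\to0$, $t\ne0$, consists of those points which also satisfy $\sum|z_i-z_j|\le K$. The maximum of this convex function on the cube is the size of a maximum cut. Thus continuity holds exactly when every cut has at most $K$ edges, which is coNP-hard to decide [20]. Q.E.D.

## Section II.2

We turn to continuous choice. Theorem II.2.1 translates a family into a mixed sentence, and Theorem II.2.2 translates in the opposite direction. Their consequences are collected in Section II.3.

**Theorem II.2.1.** From a family one can construct, in polynomial time, a mixed sentence which is true exactly when $M$ has no continuous selection on $[-1,1]^k$. The same holds for the absence of a continuous selection on every neighborhood of $0$.

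*Proof.* Take $F=M$ and $T=[-1,1]^k$, with the maximum norm, in Section I.2. By (II.1.2), the statement $\Psi_{2n}$ is an existential formula of polynomial length.

In the definition of $\Psi_{j-1}$, encode $i$ by universally quantified bits, reading unused codes as $0$. Introduce one new affine function $h$, and require $h=g_i$ by a disjunction over the codes. The formula $\Psi_j(s,h)$ then occurs only once. Hence $\Psi$ is a mixed formula of polynomial length. Apply Theorem I.2.1 and Lemma I.3.3.

For the local assertion, use $T=[-\rho,\rho]^k$ and place $\rho$ first in the list of small numbers. If no local selection exists, $\Psi$ is eventually true for every $\rho$. If one exists, $\Psi$ is eventually false for all sufficiently small $\rho$. Q.E.D.

The converse rests on two simple facts. A continuous function vanishes at a point if it vanishes along *some* ray leading to that point. A sum $u+v$ of continuous functions vanishes there if $u$ vanishes along one ray *and* $v$ vanishes along another. We use the direction of a ray as a quantified variable, and repeat the construction once for each quantifier.

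**Theorem II.2.2.** Fix an integer $\ell\ge0$. From a mixed sentence $\Phi$ one can construct, in polynomial time, a system $A(t)x=b(t)$ with rational affine coefficients such that:

(a) For every $t\in E^k$, the system has a solution in $[-1,1]^n$.

(b) If $\Phi$ is true, the system has no continuous solution on any neighborhood of $0$.

(c) If $\Phi$ is false, the system has a solution of class $C^\ell$ on $E^k$ which maps $[-1,1]^k$ into $[-1,1]^n$.

*Proof.* Put $\Phi$ in the form of Lemma I.3.4, and let $e=\ell+2$. The parameters are the pairs $(r_j,s_j)$, for $0\le j\le d$. Write

$$N_j=r_j^2+s_j^2,\qquad w_j=s_j^2/N_j\quad(N_j\ne0),$$

$$W=(N_1\cdots N_d)^8,\qquad P=W\cdot p(w_1,\dots,w_d).$$

Multiplication by $W$ turns a monomial $\prod w_j^{a_j}$ into $\prod s_j^{2a_j}N_j^{8-a_j}$. Thus $P$ is a polynomial with an expression of polynomial length.

The letters $y,u,v,z$ will denote unknowns. The first two equations are

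$$r_0u_0=s_0z_0,\qquad y_0=s_0(1-u_0)-r_0z_0.\tag{1}$$

For each existential index $j$, impose

$$y_j=N_j^e\,y_{j-1}.\tag{2}$$

For each universal index $j$, impose

$$y_{j-1}=u_j+v_j,\qquad y_j=r_j^{2e}u_j+s_j^{2e}v_j+r_js_jz_j.\tag{3}$$

The last equation is

$$Wy_d=Pz_{d+1}.\tag{4}$$

Equations (1) already have affine coefficients. Apply (II.1.1) to (2)–(4), which are homogeneous in the unknowns.

*Proof of (a).* If $N_0\ne0$, take $u_0=s_0^2/N_0$ and $z_0=r_0s_0/N_0$, and set all other unknowns equal to zero. If $N_0=0$, set every unknown equal to zero.

For the other two assertions, let $Z_j\subset[0,1]^j$ be the set of $(w_1,\dots,w_j)$ for which

$$\mathsf Q_{j+1}w_{j+1}\cdots\mathsf Q_dw_d\ [\,p=0\,]$$

is true. Thus $Z_0$ is a point if $\Phi$ is true, and is empty otherwise. For existential $j$, the set $Z_{j-1}$ is the projection of $Z_j$. For universal $j$, the last clause of Lemma I.3.4 allows us to write

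$$Z_j=(Z_j^0\times\{0\})\cup(Z_j^1\times\{1\}),\qquad Z_{j-1}=Z_j^0\cap Z_j^1.\tag{5}$$

By downward induction, all these sets are compact.

*Proof of (b).* Suppose that there is a continuous solution on an open cube $U$ about $0$. We show, by downward induction on $j$, that $y_j(t)=0$ whenever

$$t\in U,\qquad N_1,\dots,N_j>0,\qquad N_{j+1}=\dots=N_d=0,\qquad(w_1,\dots,w_j)\in Z_j.$$

For $j=d$ this follows from (4), since $P=0$ and $W\ne0$. Assume the assertion for $j$, and let $t$ satisfy the conditions for $j-1$.

If $j$ is existential, choose $w$ with $(w_1,\dots,w_{j-1},w)\in Z_j$. Replace the $j$-th pair of $t$ by $\epsilon(\sqrt{1-w},\sqrt w)$. At the new point $y_j=0$, so $y_{j-1}=0$ by (2). Letting $\epsilon\to0$ gives $y_{j-1}(t)=0$.

If $j$ is universal, replace the $j$-th pair first by $(\epsilon,0)$ and then by $(0,\epsilon)$. By (5), $y_j$ vanishes at both new points. By (3), $u_j$ vanishes at the first and $v_j$ at the second. Continuity gives $u_j(t)=v_j(t)=0$, and hence $y_{j-1}(t)=0$.

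Since $\Phi$ is true, we conclude that $y_0=0$ at all points of $U$ where $N_1=\dots=N_d=0$. At such points, (1) gives $u_0=0$ when $(r_0,s_0)=(\epsilon,0)$, and $u_0=1$ when $(r_0,s_0)=(0,\epsilon)$. This contradicts continuity at the origin.

*Proof of (c).* Choose a smooth function $\chi$ on $[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,1]$. The function $\chi(w)-(1-w)^e$ vanishes at both endpoints, so there is a smooth $\kappa$ with

$$\chi(w)=(1-w)^e+w(1-w)\kappa(w).\tag{6}$$

We construct smooth functions $\eta_j$ on $[0,1]^j$ whose closed supports miss $Z_j$. Since $\Phi$ is false, we may start with $\eta_0=1$. For existential $j$, let $\eta_j=\eta_{j-1}$, independent of $w_j$.

For universal $j$, the support of $\eta_{j-1}$ meets $Z_j^0$ and $Z_j^1$ in disjoint compact sets, by (5). Choose a smooth $\lambda$ equal to $0$ near the first and to $1$ near the second. Put

$$\alpha_j=\lambda\eta_{j-1},\qquad\beta_j=(1-\lambda)\eta_{j-1},\qquad\eta_j=\chi(w_j)\alpha_j+\chi(1-w_j)\beta_j.$$

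The support of $\alpha_j$ misses $Z_j^0$, and that of $\beta_j$ misses $Z_j^1$. The support of $\eta_j$ is contained in

$$(\operatorname{supp}\alpha_j\times[0,1/2])\ \cup\ (\operatorname{supp}\beta_j\times[1/2,1]),$$

so it misses $Z_j$. At the last stage, $\eta_d/p$ is a smooth function on $[0,1]^d$ if we define it to be zero outside the support of $\eta_d$.

Let $\zeta(r_0,s_0)$ be smooth, with values in $[0,1]$, equal to $1$ near the origin, and supported in a small disc. The smooth functions

$$u_0=(1-\zeta)\frac{s_0^2}{N_0},\qquad z_0=(1-\zeta)\frac{r_0s_0}{N_0},\qquad y_0=s_0\zeta$$

satisfy (1). Put $\Pi_j=(N_1\cdots N_j)^e$, with $\Pi_0=1$. Where $N_1\cdots N_d\ne0$, define

$$y_j=y_0\Pi_j\eta_j,\qquad z_{d+1}=y_0\Pi_d\,\eta_d/p,$$

and, for universal $j$,

$$u_j=y_0\Pi_{j-1}\alpha_j,\qquad v_j=y_0\Pi_{j-1}\beta_j,$$

$$z_j=r_js_jN_j^{e-2}\big(\kappa(w_j)u_j+\kappa(1-w_j)v_j\big).$$

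Equations (2), (4) and the first equation of (3) are immediate. Since $r_j^2=N_j(1-w_j)$ and $s_j^2=N_jw_j$, formula (6) gives

$$r_j^{2e}u_j+s_j^{2e}v_j+r_js_jz_j=N_j^e\big(\chi(w_j)u_j+\chi(1-w_j)v_j\big)=y_j.$$

This is the second equation of (3).

Apart from the factor $y_0$, each of these functions depends on an initial segment of the pairs $(r_1,s_1),\dots,(r_d,s_d)$. It is smooth where those pairs are nonzero, and is positively homogeneous of degree at least $2e-2\ge\ell+2$ in each of them. Its derivatives of order at most $\ell$ therefore vanish at least quadratically, locally uniformly, as any one of those pairs tends to zero. Its extension by zero is consequently of class $C^\ell$. By continuity, the equations hold on all of $E^k$.

Finally, $|u_0|\le1$ and $|z_0|\le1$. Every other unknown, including those added by (II.1.1), is $y_0$ times a continuous function which does not depend on $\zeta$. Shrinking the support of $\zeta$ makes $y_0$ uniformly as small as we please. We can therefore make all unknowns at most $1$ in absolute value on $[-1,1]^k$. Q.E.D.

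## Section II.3

In this section the numbers of parameters and unknowns are part of the input.

**Corollary II.3.1.** The following decision problems are polynomial-time equivalent:

(a) whether a mixed sentence is false;

(b) whether the minimum set of a family has a continuous selection on $[-1,1]^k$;

(c) whether it has a continuous selection on some neighborhood of $0$;

(d) whether a system $A(t)x=b(t)$ with rational affine coefficients has a continuous solution on $[-1,1]^k$.

*Proof.* A system of equations is a family with zero objective. Theorem II.2.1 reduces (b), (c) and (d) to (a). Theorem II.2.2 reduces (a) to each of them. Q.E.D.

**Corollary II.3.2.** These problems are coNEXP-hard and belong to EXPSPACE. None belongs to NP or to coNP. There is a constant $\gamma>0$ such that every deterministic algorithm for any of them takes more than $2^{L^\gamma}$ steps on infinitely many inputs, where $L$ is the input length.

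*Proof.* Hardness follows from Lemma I.3.2. The upper bound follows because the first-order theory of the reals is decidable in exponential space [16, 21].

The deterministic time hierarchy theorem [22] gives a problem in EXP which cannot be solved in time $O(2^L)$. It reduces to each of our problems, and this gives the time bound.

Membership in coNP would imply NEXP = NP, contrary to the nondeterministic time hierarchy theorem [22]. Membership in NP would imply NEXP ⊂ coNP ⊂ EXP. These three classes would then coincide and be closed under complement, again giving NEXP = NP. Q.E.D.

We do not determine where between coNEXP and EXPSPACE these problems lie. By Corollary II.3.1, that is a question about mixed sentences alone.

The next corollary shows that the difficulty remains when the constraint set behaves well.

**Corollary II.3.3.** Deciding whether a minimizing point can be chosen continuously on $[-1,1]^k$ is coNEXP-hard in each of the following cases:

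(a) The objective is a fixed linear function, the constraints have affine coefficients and define a bounded, strictly feasible polyhedron for every $t$, and the optimal value is identically zero.

(b) The constraint set is the fixed cube $[-1,1]^n$, the objective is $\|A(t)x-b(t)\|^2$ with $A$ and $b$ affine, and the optimal value is identically zero.

*Proof.* Take the system of Theorem II.2.2. For (a), minimize $\tau$ subject to

$$-\tau\le(A(t)x-b(t))_i\le\tau,\qquad-1\le x_j\le1,\qquad\tau\le1.$$

By Theorem II.2.2(a), the optimal value is zero. If $x$ is a solution of the system in the cube, then $((1-\epsilon)x,1/2)$ is strictly feasible for small $\epsilon>0$.

In both cases, the minimizing vectors $x$ are exactly the solutions of the system which lie in the cube. Apply parts (b) and (c) of Theorem II.2.2. Q.E.D.

The programs in (a) are nondegenerate in the sense of [1] at every $t$. By (II.1.4), Theorem I.2.2 and Theorem I.3.2 of that paper, their constraint sets are continuous, their minimum sets have closed graph, and the minimum is continuous on the set where it is unique. The lower bound thus comes from having to choose among tied minima.

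Our last corollary concerns the problem solved in [9] and [10].

**Corollary II.3.4.** Fix $\ell\ge0$. Given rational polynomials $F_1,\dots,F_n,G$ of degree at most $2$ on a Euclidean space, it is coNEXP-hard to decide whether there are real functions $x_1,\dots,x_n$ of class $C^\ell$ on that space with

$$F_1x_1+\dots+F_nx_n=G.$$

*Proof.* Take the system of Theorem II.2.2, introduce a parameter $\sigma_i$ for each row, and form the single equation

$$\sum_i\sigma_i\,(A(t)x-b(t))_i=0.$$

Its coefficients have degree at most $2$ in $(t,\sigma)$. If the sentence is false, the $C^\ell$ solution of the system solves this equation.

Conversely, let $x(t,\sigma)$ be a continuous solution of the equation. Set $\sigma_i=\epsilon$ and all other coordinates of $\sigma$ equal to zero, divide by $\epsilon$, and let $\epsilon\to0$. This shows that $x(t,0)$ satisfies the $i$-th row. Hence $x(t,0)$ is a continuous solution of the whole system, and the sentence is false. Lemma I.3.2 completes the proof. Q.E.D.
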